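# How Much Can Convolutions Help Robust Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Prach and Lampert observed that convolutional and fully connected networks perform similarly in robust classification, unlike in standard classification. We determine how far this can hold in the worst case. We model fully connected training by rotation-equivariant learners, and convolutional networks by classifiers that pool features of disjoint patches with $k\ge2$ entries. Suppose that one given pooled classifier is perfectly robust at $L_2$ radius $\delta$ on an unknown distribution in the unit ball of $\mathbb R^d$. For fixed $k$ and small $\delta$, we show that the best equivariant learner needs, in the worst case and up to logarithmic factors,
$$d\cdot\min\{d,\ \delta^{-(k+2)}\}$$
samples to reach 99% robust accuracy at radius $\delta/2$. At a fixed radius and patch size, the known quadratic advantage of convolutions therefore shrinks to a nearly linear one. With patches of logarithmic size, a nearly quadratic advantage survives at a constant radius, on problems where clean accuracy needs only a constant number of samples. The lower bound is an average over a family of distributions. The upper bound ignores computation.

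## 1. Introduction

Robust classifiers can be much harder to learn than accurate ones. The No Free Robustness theorem of Prach and Lampert [15] gives an extreme example: a linear rule is perfectly accurate and a robust classifier exists, but no algorithm finds a robust classifier without exponentially many samples. The robust classifier in that example is a random Boolean function, so no choice of architecture can help.

Their experiments suggest that architecture also matters little on real data. After long training, their 1-Lipschitz ConvNets and MLPs reach similar certified accuracy [15, Section 5.1]. In standard classification the picture is different, both empirically and in theory. Li, Zhang and Arora [12] give a task that a small ConvNet learns from $O(1)$ samples, while every rotation-equivariant learner needs $\Omega(d^2)$. This class of learners includes MLPs trained by gradient descent from a Gaussian initialization.

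After normalization, typical inputs of that task lie within $O(d^{-1/2})$ of the decision boundary. This leaves open whether the advantage of convolutions depends on tiny margins. We answer the question for models that combine local features with global pooling. The answer consists of three insights.

**Insight 1: Architecture can matter far more for robustness than for accuracy.** We construct a family of distributions that a single pooled classifier solves robustly. The perceptron reaches high clean accuracy on it with a sample size independent of $d$. For fixed patch size $k\ge2$, every equivariant learner needs $\Omega(d\min\{d,\delta^{-(k+2)}\})$ samples before its average robust accuracy reaches 51%.

**Insight 2: Robustness limits the advantage of pooled models.** Up to logarithmic factors, the same number of samples always lets some equivariant learner match a given pooled classifier, at half the radius. This holds whatever the depth, width or Lipschitz constant of that classifier.

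**Insight 3: The receptive field determines when the quadratic gap returns.** For fixed $k$, the threshold radius is $d^{-1/(k+2)}$, up to logarithmic factors. For a fixed small radius, the worst-case cost is $d^{1+o(1)}$ when $k=o(\log d)$, and it is nearly quadratic for a suitable $k=\Theta(\log d)$.

## 2. Background & notation

### 2.1. Robust accuracy

Inputs lie in the Euclidean unit ball of $\mathbb R^d$, and labels lie in $\{\pm1\}$. Unmarked norms are Euclidean for vectors and spectral for matrices. A *contraction* is a linear map of norm at most 1. The robust accuracy of a classifier $f$ on a distribution $\mathcal D$ is
$$\operatorname{RA}_r(f)=\Pr_{(x,y)\sim\mathcal D}\big[f(x')=y\ \text{ for all } x' \text{ with }\|x'-x\|\le r\big].$$
Classifiers are Borel functions, and probability measures are completed.

### 2.2. Pooled classifiers

Let $d=Nk$, and view $z\in\mathbb R^d$ as a list of *patches* $z_1,\dots,z_N\in\mathbb R^k$. We call a classifier *pooled* if it is invariant under permutations of the patches. For example, we may apply any network to every patch, take a global sum or maximum in each channel, and apply any classification head.

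The natural distance for these classifiers is
$$D(z,z')=\min_{\pi\in S_N}\Big(\sum_p\|z_p-z'_{\pi(p)}\|^2\Big)^{1/2}.$$
It satisfies the triangle inequality. We treat overlapping patches in Section 4.

### 2.3. Equivariant learners

For a training set $S$ and $U\in O(d)$, let $US$ be the set obtained by applying $U$ to every input. A possibly randomized learner $\mathcal L$ is *equivariant* if $\mathcal L(US)\circ U$ has the same distribution as $\mathcal L(S)$, for all $S$ and $U$. This is the usual model of a learner with no knowledge of the pixel layout [12, 14].

Let $n^*(N,k,\delta)$ be the least sample size with the following property. For every pooled $h$, some equivariant learner has expected $\operatorname{RA}_{\delta/2}$ at least 99% on every distribution with $\operatorname{RA}_\delta(h)=1$. The radii $\delta$ and $\delta/2$ follow [15, Theorem 2].

An unrestricted learner could output $h$ without seeing any data. Thus $n^*$ measures only the cost of not knowing the pixel layout.

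## 3. Fully connected learners can need more data

An equivariant learner cannot distinguish a dataset from a rotated copy. We can therefore hide labels in a rotation, provided that a pooled classifier can read them robustly. The obstacle is that pooling discards positions. We overcome it by letting the input add a distinct address to each patch that should be read.

**Theorem 1 (No Free Robustness for equivariant learners).** *Let $k\ge2$, $N\ge25$ and $0<\delta\le10^{-4}$. There is a finite family $\mathcal F$ of distributions on the unit ball of $\mathbb R^{Nk}$ with three properties.*

1. *A single pooled classifier $h$ has $\operatorname{RA}_\delta(h)=1$ on every $\mathcal D\in\mathcal F$.*
2. *An equivariant learner outputs a linear classifier with expected clean accuracy at least 99% on every $\mathcal D\in\mathcal F$, given $n\ge400/\delta^2$ samples.*
3. *Every equivariant learner that receives*
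$$n\le10^{-6}\,N\min\{N,\ (2000\,\delta)^{-(k+2)}\}$$
*samples has expected $\operatorname{RA}_{\delta/2}$ below 51%, on average over $\mathcal F$.*

*Proof.* The construction uses about $N$ keys. A linear map sends each key to as many as about $\delta^{-2}$ codewords of norm about $\delta$. Each codeword has as many entries as there are addresses, which can be about $\delta^{-k}$.

**Parameters and symbols.** Put $\rho=100\delta$ and $P=\lfloor(N-1)/4\rfloor\ge\max\{6,N/5\}$. Let $s\ge6$ be the largest multiple of 6 not exceeding $\min\{P,(20\rho)^{-k}/4\}$. Set
$$b=s/6,\qquad G=\lfloor\min\{\rho^{-2},P/s\}\rfloor,\qquad m=Gs.$$
The roundings in $s$ and $G$ each lose at most a factor of two, so
$$P\ \ge\ m\ \ge\ \tfrac1{16}\min\{P,(20\rho)^{-(k+2)}\}.\tag{1}$$

By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}\le2^{-b}$ of $\{\pm1\}^s$. Greedy selection therefore gives a code $\operatorname{Enc}:\{\pm1\}^b\to\{\pm1\}^s$ of minimum distance at least $s/4$. Fix $b$ distinct codewords $w_1,\dots,w_b$, which will serve as pointers.

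Consider the ball of radius $1/5$ around $(e_1+e_k)/2$ in $\mathbb R^k$. By comparing volumes, a maximal $4\rho$-separated subset has at least $(20\rho)^{-k}\ge4s$ points. Choose $4s$ of them as *addresses* $c(l,\zeta,\pi)$, indexed by $l\in[s]$ and $\zeta,\pi\in\{\pm1\}$. They have norm at most 1. With $\alpha=1/(16\sqrt s)$, define $8s$ *symbols*
$$u(l,\zeta,\pi,\omega)=\alpha\big(c(l,\zeta,\pi)+\rho\,\omega\,e_1\big),\qquad\omega\in\{\pm1\}.$$
Put $r=\alpha\rho$. Distinct symbols are at least $2r$ apart. The first and last entries of every symbol are at least $2r$.

**Storing labels in a matrix.** Let $\theta\in\{\pm1\}^{[m]\times[G]\times[b]}$, viewed as a collection of messages $\theta_{i,g}\in\{\pm1\}^b$. Take a sign matrix $Z$ with rows $(g,l)\in[G]\times[s]$ and columns $i\in[m]$. Define the $m\times m$ matrix
$$(\Omega_\theta)_{(g,l),i}=Z_{(g,l),i}\operatorname{Enc}(\theta_{i,g})_l.$$
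Call $\theta$ *good* if $\|\Omega_\theta\|\le7\sqrt m$.

If $Z$ is uniformly random, then $\Omega_\theta$ is a uniformly random sign matrix for each $\theta$. Its norm is at most twice the largest value of $v^\top\Omega_\theta v'$ over a $1/4$-net of the sphere, and such a net needs at most $9^m$ points. By Hoeffding's inequality, $\theta$ fails to be good with probability at most $9^{2m}e^{-49m/8}<1/2$. We can thus fix a matrix $Z$ for which more than half of all $\theta$ are good.

By the Sauer–Shelah lemma, the good vectors shatter a set $T_0\subseteq[m]\times[G]\times[b]$ containing at least half of the indices. That is, $|T_0|\ge m^2/12$, and every labeling of $T_0$ extends to a good $\theta$.

We use $L=\lfloor P/m\rfloor$ copies of this block. Let $T=[L]\times T_0$. By (1),
$$|T|\ \ge\ \frac{Pm}{24}\ \ge\ \frac{N}{9600}\min\{N,(2000\delta)^{-(k+2)}\}.\tag{2}$$

Give each block its own $m$ coordinates of $\mathbb R^P$ and its own $m$ patches of $(\mathbb R^k)^P$. For $\sigma\in\{\pm1\}^T$, choose a good extension $\theta$ in each block. Let $E_\sigma:\mathbb R^P\to(\mathbb R^k)^P$ act on each block by $(\rho/\sqrt s)\Omega_\theta$, writing the results into the first entries of that block's patches. All other entries are zero. Then $\|E_\sigma\|\le7\rho\sqrt G\le7$, so
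$$W_\sigma(\beta,\kappa)=\tfrac18(\beta+E_\sigma\kappa),\qquad(\beta,\kappa)\in(\mathbb R^k)^P\times\mathbb R^P,$$
is a contraction.

**Defining $\mathcal F$.** We complete $W_\sigma$ to a linear isometry $\iota_\sigma$ into $\mathbb R^{Nk}$. The first $P$ patches of $\iota_\sigma\xi$ hold $W_\sigma\xi$. The first $k-1$ entries of the next $3P$ patches hold $(I-W_\sigma^\top W_\sigma)^{1/2}\xi$. There is enough room because $(k+1)P\le3(k-1)P$. Everything else, including patch $N$, is zero.

Let $t\in T$ be the index $(i,g,j)$ in some block. Let $\kappa_t$ be the $i$-th standard basis vector of that block. Let $\beta_t$ be zero except in that block's patches $(g,l)$, $l\in[s]$, where it equals
$$c\big(l,\ Z_{(g,l),i},\ (w_j)_l\big)/\sqrt s.$$
Set $\xi_t=\frac12(\beta_t,\kappa_t)$. This vector does not depend on $\sigma$, and $\|\xi_t\|^2\le1/2$.

Finally, let $e$ be the unit vector of the first entry of patch $N$. To sample from $\mathcal D_\sigma$, draw $t\in T$ uniformly and return
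$$x=\iota_\sigma\xi_t+\tfrac\delta2\sigma_t\,e,\qquad y=\sigma_t.$$
Then $\|x\|\le1$. We take $\mathcal F=(\mathcal D_\sigma)_{\sigma\in\{\pm1\}^T}$.

**Proof of statement 1.** The input with index $t$ has $s$ patches that are symbols, namely
$$u\big(l,\ \zeta_l,\ (w_j)_l,\ \zeta_l\operatorname{Enc}(\theta_{i,g})_l\big),\qquad\zeta_l=Z_{(g,l),i},\quad l\in[s].$$
Every other patch has last entry zero, so it is at least $2r$ away from every symbol.

The classifier $h$ has one channel per symbol. That channel counts the patches in the open ball of radius $r$ around the symbol. For each position $l$, the head selects a triple $(\zeta_l,\pi_l,\omega_l)$ with the largest count. It decodes $(\zeta_l\omega_l)_l$ to the message with the nearest codeword, decodes $(\pi_l)_l$ to the nearest pointer $w_j$, and outputs bit $j$ of the message. Ties are broken by a fixed rule. This classifier is pooled and does not depend on $\sigma$.

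A perturbation of norm at most $\delta$ moves at most $\delta^2/r^2$ patches by $r$ or more. Only these patches can change a count. Each of them affects at most two positions, by leaving one ball and entering another. The number of misread positions is therefore at most
$$2\delta^2/r^2=512\,s\,\delta^2/\rho^2<s/8.$$
Both decodings succeed, and the output is $\theta_{i,g,j}=\sigma_t$.

**Proof of statement 2.** Every example satisfies $y\langle e,x\rangle=\delta/2$. By the perceptron mistake bound, one pass from the zero vector makes at most $4/\delta^2$ mistakes. Output the weight vector held just before a uniformly random step. Its expected error is at most $4/(\delta^2n)$, and the procedure is equivariant.

**Proof of statement 3.** Fix a reference labeling $\sigma^0$ and put $\tilde x_t=\iota_{\sigma^0}\xi_t$. Both $\iota_\sigma$ and $\iota_{\sigma^0}$ are isometries with ranges orthogonal to $e$. Hence some $U_\sigma\in O(d)$ satisfies $U_\sigma\iota_{\sigma^0}=\iota_\sigma$ and $U_\sigma e=e$. A sample from $\mathcal D_\sigma$ has the form $U_\sigma S^0$, where $S^0$ consists of the pairs $(\tilde x_t+\frac\delta2\sigma_te,\ \sigma_t)$ for the sampled indices.

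As in [15], consider the attack that erases the component along $e$. It has norm $\delta/2$ and turns the test input into $U_\sigma\tilde x_t$. By equivariance, the prediction there has the same distribution as $\mathcal L(S^0)(\tilde x_t)$.

Now draw $\sigma$ uniformly and condition on the training and test indices. The set $S^0$ depends only on the labels of the training indices. If the test index is not among them, the prediction is correct with probability $1/2$. The test index is among them with probability at most $n/|T|$. The average robust accuracy is thus at most $\frac12+\frac{n}{2|T|}$, which is below 51% by (2). ∎

Our second result shows that the dependence on $N$ and $\delta$ cannot be improved, apart from logarithms. It also allows a class of candidate classifiers, none of which has to be perfect.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $d=Nk$ and $0<\delta\le1$, and let $\mathcal H$ be a finite class of pooled classifiers. There is an equivariant learner $\mathcal L$ such that, for every distribution $\mathcal D$ on the unit ball and every $n\ge1$,*
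$$\mathop{\mathbb E}_{S\sim\mathcal D^n}\operatorname{RA}_{\delta/2}(\mathcal L(S))\ \ge\ \max_{h\in\mathcal H}\operatorname{RA}_\delta(h)-\sqrt{\frac{2(\ln|\mathcal H|+K_n)}{n}},$$
*where*
$$K_n=\min\Big\{d^2\ln\frac{18}\delta,\ \ N\Big(\frac C\delta\Big)^{k+2}\ln^5\!\Big(\frac{2d}\delta\Big)\ln^2(2n)\Big\}.$$

**Proof Sketch.** The learner minimizes a robust training loss over pairs $(h,W)$, where $W$ is a contraction that stands in for the unknown rotation. Although $W$ has $d^2$ entries, a robust pooled classifier needs to know $Wx$ only up to a small error in $D$.

We describe each block of $k$ rows of $W$ at a random precision. Precision $a$ costs about $a^{-2}$ bits, and we use it with probability about $\tau a^2$. This description gives unbiased estimates of smoothed patch histograms at all scales. For $\tau\approx\delta^{-(k+2)}$, the estimates determine $Wx$ to within $O(\delta)$ in $D$. So on any sample, $W$ can be replaced by about $N\delta^{-(k+2)}$ bits. Section 7 contains the full proof.

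## 4. The role of the receptive field

In Theorem 2, take $|\mathcal H|=1$. The first term of $K_n$ shows that we only need to consider $n=O(d^2\ln(18/\delta))$. In that range, $\ln(2n)=O(\ln(2d/\delta))$. Together, the two theorems give
$$n^*(N,k,\delta)=\widetilde\Theta\big(d\min\{d,\delta^{-(k+2)}\}\big)\tag{3}$$
for fixed $k\ge2$, $N\ge25$ and $\delta\le10^{-4}$. Here $\widetilde\Theta$ hides constants depending on $k$ and powers of $\ln(d/\delta)$.

The task of Li, Zhang and Arora [12] is, after reordering coordinates, the pooled classifier $\operatorname{sign}\sum_p(z_{p,1}^2-z_{p,2}^2)$ with $k=2$. Its typical margin is of order $d^{-1/2}$. For the same patch size, Theorem 1 gives a quadratic gap at a margin of order $d^{-1/4}$. Theorem 2 shows that the exponent $1/4$ is optimal.

The theorems also apply when $k$ grows. For $\delta=10^{-4}$ and $k=\lceil\log_5N\rceil$, Theorem 1 gives $n^*=\Omega(d^2/\log^2d)$, while clean accuracy needs $O(1)$ samples. For $k=o(\log d)$, Theorem 2 gives $n^*\le d^{1+o(1)}$ at any fixed radius. Finally, every classifier is pooled when $N=1$. So at a fixed radius, matching a given classifier of any architecture costs at most $O(d^2)$ samples.

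The same law holds for convolutions of stride one if robustness is certified. Let $x^{(1)},\dots,x^{(d)}\in\mathbb R^k$ be the cyclic windows of $k$ consecutive entries of $x$. A *window score* is a 1-Lipschitz function of the form
$$g(x)=F\big(\phi(x^{(1)}),\dots,\phi(x^{(d)})\big),$$
where $\phi$ and $F$ are 1-Lipschitz and $F$ is invariant under permutations of its $d$ arguments. This covers one-dimensional ConvNets with circular padding, stride one, total receptive field $k$ and global pooling, in which every layer is 1-Lipschitz. The inequality $yg(x)>\delta$ certifies $\operatorname{sign}g$ at radius $\delta$.

**Theorem 3.** *Fix $k\ge2$, and let $d\ge50k$ and $0<\delta\le10^{-4}/(2\sqrt k)$. In the definition of $n^*$, replace pooled classifiers with $\operatorname{RA}_\delta(h)=1$ by window scores with $yg(x)>\delta$ almost surely. The resulting sample size is again $\widetilde\Theta(d\min\{d,\delta^{-(k+2)}\})$.*

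The proof is in Section 8.

## 5. Related work

The closest work is on **equivariant learners**. Ng [14] proved lower bounds linear in $d$. Li, Zhang and Arora [12] proved quadratic ones, and we use their principle that an equivariant learner must handle all rotated copies of a task. Their Gaussian lower bound holds for a single distribution, so it is stronger than ours in that respect. Wang and Wu [16] and Lahoti et al. [11] separate the effects of locality and weight sharing. These works study clean risk. To our knowledge, the optimal dependence on the robust radius was not known.

In **robust generalization**, our starting point is [15]. Theorem 1 follows the three-part format of No Free Robustness and borrows its small, label-revealing feature. Our robust classifier, however, is the same for the whole family. Hanneke and Shaeiri [8] show that VC classes are robustly learnable at the ordinary VC rates. This does not imply Theorem 2, since the rotations of even the quadratic classifier above have VC dimension $\Omega(d^2)$ [12]. Comparing against a larger radius is known as learning with tolerance [2, 3].

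Our arguments also draw on work about **norm-bounded networks**. Daniely and Granot [5] and Magen and Shamir [13] store labels in a matrix and read them with a fixed, unrestricted Lipschitz function. In Theorem 1 the reader must be permutation invariant, which is the reason for the addresses and for the exponent $k+2$. Theorem 2 follows the approximate description length approach of Daniely and Granot [4]. It uses a telescoping estimator with random precision, as they do for one hidden layer with elementwise activations [5]. We need to recover the whole multiset of patches, rather than one scalar output.

Several **further tools** are known. Random precision also underlies precision sampling [1] and multilevel Monte Carlo [7], and subsampling by magnitude goes back to Indyk and Woodruff [10]. Lemma 1 is a smoothed version of standard multiscale transport bounds [6, 9]. Covering linear functions by a perceptron argument follows Zhang [17].

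## 6. Conclusion

For pooled classifiers with a fixed patch size $k\ge2$, we determined the worst-case sample cost of rotation equivariance in robust classification, up to logarithmic factors. At a fixed radius, the cost is nearly linear in the dimension. Patches of logarithmic size already make it nearly quadratic. The similarity between ConvNets and MLPs observed in [15] therefore cannot be a general consequence of robustness.

Our results do not predict the outcome of those experiments. The constants are large, and the learner in Theorem 2 uses exhaustive search. Moreover, the augmentation, initialization and AOL rescaling used in [15] are not rotation equivariant. We leave open whether an efficient learner attains (3), and whether a single distribution can force a nearly quadratic cost at a constant radius.

# Supplementary Material

## 7. Proof of Theorem 2

We first show that smoothed histograms control $D$. We then use them to compress contractions, and finally derive the learning guarantee.

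### 7.1. Smoothed histograms

Fix $0<\gamma\le1/4$. Let $J=\lceil\log_2(\sqrt N/\gamma)\rceil$, and for $0\le i\le J$ let $a_i=2^{-i}$ and $\Gamma_i=(a_i/\sqrt k)\mathbb Z^k$. Note that $Na_J^2\le\gamma^2$.

For $u\in\mathbb R^k$, let $R_i(u)\in\Gamma_i$ be obtained by rounding each entry independently to one of its two neighboring grid values, preserving its mean. Then $\|R_i(u)-u\|\le a_i$. Define
$$I_i=\{v\in\Gamma_i:3a_i<\|v\|\le a_i/\gamma\},\qquad\psi_i(u)=\big(\Pr[R_i(u)=v]\big)_{v\in I_i}.$$
For $z\in(\mathbb R^k)^N$, let $\Psi_i(z)=\sum_p\psi_i(z_p)$. We measure the collection $\Psi=(\Psi_0,\dots,\Psi_J)$ in the norm
$$\|\Psi\|_*=\sum_ia_i^2\|\Psi_i\|_1.$$

We need two estimates. First, the law of one rounded entry is $(2\sqrt k/a_i)$-Lipschitz in $\ell_1$ as a function of that entry. The $\ell_1$ distance between product laws is at most the sum of the distances between their factors. Hence
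$$\|\psi_i(u)-\psi_i(u')\|_1\le2k\|u-u'\|/a_i.\tag{4}$$

Second, the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So for $\varrho\ge1$, at most $(7\varrho)^k$ points of $\Gamma_i$ have norm at most $\varrho a_i$. The set $I_i$ is covered by at most $J$ shells $\varrho/2<\|v\|/a_i\le\varrho$ with $3<\varrho\le1/\gamma$. Since $k\ge2$, this gives
$$\sum_{v\in I_i}\frac{a_i^2}{\|v\|^2}\le4J\,7^k\gamma^{2-k}.\tag{5}$$

**Lemma 1.** *If $\|z\|,\|z'\|\le2$, then $D(z,z')^2\le256\,\|\Psi(z)-\Psi(z')\|_*+11000\,\gamma^2$.*

*Proof.* Starting from a patch $u$, let $X_J=R_J(u)$ and $X_{i-1}=R_{i-1}(X_i)$, with fresh randomness at every step. Then $X_i$ has the law of $R_i(u)$. Indeed, its entries are independent, have the correct means, and lie at the endpoints of the correct grid intervals.

Let $Y_i=X_i$ if $\|X_i\|>3a_i$, and $Y_i=0$ otherwise. If $\|X_i\|\le3a_i$, then $\|X_{i-1}\|\le3a_i+a_{i-1}\le3a_{i-1}$. So $Y_J,\dots,Y_0$ is a Markov chain whose transition kernels do not depend on $u$. Also, $\|Y_i-u\|\le4a_i$.

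Let $\mu_i$ be the sum of the laws of $Y_i$ over the patches of $z$. Define $\mu_i'$ likewise for $z'$, and put $m_i=\frac12\|\mu_i-\mu_i'\|_1$.

We construct a fractional matching between the two lists of patches. Give each patch unit mass, distributed according to its $Y_J$. At every grid point, match and remove as much mass from the two lists as possible. Move the remaining mass by the next transition kernel, and repeat.

Removing equal masses does not change the difference of the two measures, and the kernels are linear. So this difference is $\mu_i-\mu_i'$ at level $i$. After matching at that level, exactly $m_i$ mass remains on each side.

Mass matched at level $i$ connects patches at distance at most $8a_i$. The squared cost is thus at most $64Na_J^2$ at level $J$, and at most $256a_i^2m_i$ at level $i-1$. The mass $m_0$ left at the end can be matched arbitrarily, at squared distance at most 16. By Birkhoff's theorem, some permutation costs no more than this fractional matching. Therefore
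$$D(z,z')^2\le64\gamma^2+256\sum_ia_i^2m_i.$$

Since $\mu_i$ and $\mu_i'$ have equal total mass, $m_i\le\sum_{v\ne0}|\mu_i(v)-\mu_i'(v)|$. In the resulting bound on $\sum_ia_i^2m_i$, the points $v\in I_i$ contribute $\|\Psi(z)-\Psi(z')\|_*$.

A patch $u$ can reach a point with $\|v\|>a_i/\gamma$ only if $a_i<2\gamma\|u\|$. The sum of $a_i^2$ over these levels is at most $\frac{16}3\gamma^2\|u\|^2$. Over both lists, such points contribute at most $\frac{128}3\gamma^2$. The claim follows. ∎

### 7.2. Compressing a contraction

In the next lemma, $d$ need not equal $Nk$.

**Lemma 2.** *Let $k\ge2$ and $0<\eta\le1$, and let $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^d$. The contractions $W:\mathbb R^d\to(\mathbb R^k)^N$ can be partitioned into at most*
$$\exp\Big(N(C_0/\eta)^{k+2}\ln^5(2N/\eta)\ln^2(2n)\Big)$$
*classes, where $C_0$ is an absolute constant, so that $D(Wx_t,W'x_t)\le\eta$ for all $t$ whenever $W$ and $W'$ share a class.*

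*Proof.* We use the notation of Section 7.1 with $\gamma=\eta/114$. Fix $W$, and let $W_p$ be the block of $k$ rows that produces patch $p$.

**Approximating rows.** Let $w$ be a row, so $\|w\|\le1$, and let $\varepsilon>0$. Start from $v=0$. While some $t$ has $|\langle w-v,x_t\rangle|>\varepsilon$, add $\varepsilon\operatorname{sign}(\langle w-v,x_t\rangle)\,x_t$ to $v$. Each step lowers $\|w-v\|^2$ by more than $\varepsilon^2$. So there are at most $\varepsilon^{-2}$ steps, and at most $(2n+1)^{\varepsilon^{-2}}$ possible results.

Take $\varepsilon=a_j/\sqrt k$ for $0\le j\le J$. This gives matrices $V_{p,j}$ with
$$\|(W_p-V_{p,j})x_t\|\le a_j\quad\text{for all }t.$$
Each $V_{p,j}$ belongs to a set that does not depend on $W$ and has at most $(2n+1)^{k^2/a_j^2}$ elements. Put $V_{p,-1}=0$.

Fix $t$ and write $z=Wx_t$. Let $z_{p,j}=V_{p,j}x_t$ if this vector has norm greater than $2a_j$, and let $z_{p,j}=0$ otherwise. Put $z_{p,-1}=0$. Then, for $0\le j\le J$,
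$$\|z_{p,j}-z_p\|\le3a_j,\qquad\|z_{p,j}\|\le2\|z_p\|,\qquad\|z_{p,j}-z_{p,j-1}\|\le9a_j.\tag{6}$$
The middle inequality holds because $z_{p,j}\ne0$ implies $\|z_p\|>a_j$. In particular, $\bar z=(z_{p,J})_p$ satisfies $\|\bar z\|\le2$ and $\|\bar z-z\|\le3\gamma$.

**Estimating the histograms.** Set
$$\tau=432^2\,k^2(J+1)^4\,7^k\gamma^{-(k+2)},\qquad q_j=\min\{1,\tau a_j^2\}.$$
Let $B_{p,j}$ be independent Bernoulli variables with means $q_j$. The same variables are used for every $t$. Define
$$\Delta_{i,p,j}=\psi_i(z_{p,j})-\psi_i(z_{p,j-1}),\qquad\widehat\Psi_i=\sum_{p=1}^N\sum_{j=0}^J\frac{B_{p,j}}{q_j}\Delta_{i,p,j}.$$
Since $\psi_i(0)=0$, the expectation telescopes to $\Psi_i(\bar z)$. Let $\mathcal E_i=\widehat\Psi_i-\Psi_i(\bar z)$.

Three facts bound this error.

- We have $\operatorname{Var}(B_{p,j}/q_j)\le1/(\tau a_j^2)$.
- By (4) and (6), $\|\Delta_{i,p,j}\|_2\le18ka_j/a_i$.
- If coordinate $v\in I_i$ of $\Delta_{i,p,j}$ is nonzero, then $\|v\|\le2\|z_p\|+a_i\le2\|z_p\|+\|v\|/3$. Hence $\|v\|\le3\|z_p\|$.

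Using independence and $\sum_p\|z_p\|^2\le1$, we obtain
$$\mathbb E\sum_{v\in I_i}\frac{\|v\|^2}{a_i^2}\,\mathcal E_{i,v}^2\ \le\ \sum_{p,j}\frac1{\tau a_j^2}\cdot\frac{9\|z_p\|^2}{a_i^2}\cdot\frac{324k^2a_j^2}{a_i^2}\ \le\ \frac{54^2k^2(J+1)}{\tau a_i^4}.$$
Apply Cauchy–Schwarz with (5), and sum over $i$. This gives
$$\mathbb E\|\widehat\Psi-\Psi(\bar z)\|_*\le108\,k(J+1)^2\sqrt{7^k\gamma^{2-k}/\tau}=\gamma^2/4.$$
Call the estimate *accurate* for $t$ if its error is at most $\gamma^2$. By Markov's inequality, this has probability at least $3/4$.

**Counting descriptions.** Take $M=\lceil8\ln(3n)\rceil$ independent copies of the array $B$. By Hoeffding's inequality and a union bound, with probability at least $1-ne^{-M/8}\ge2/3$, more than half of the copies are accurate for each $t$.

The sum of $B_{p,j}a_j^{-2}$ over all copies and all $p,j$ has mean at most $MN(J+1)\tau$. It is at most three times this bound with probability at least $2/3$. Fix an outcome for which both events hold.

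The *description* of $W$ consists of all the Bernoulli values, together with $V_{p,j}$ and $V_{p,j-1}$ whenever $B_{p,j}=1$ in some copy. The logarithm of the number of possible descriptions is at most
$$MN(J+1)\big(\ln2+6\tau k^2\ln(2n+1)\big).$$
This is within the stated bound, because $k^47^k$ is at most exponential in $k$. We partition the contractions according to their descriptions.

**Comparing two contractions.** For each $t$, a description determines every copy of $\widehat\Psi$. Suppose that $W$ and $W'$ share a description. Two majorities intersect, so some copy is accurate for both. Hence $\|\Psi(\bar z)-\Psi(\bar z')\|_*\le2\gamma^2$. Lemma 1 gives $D(\bar z,\bar z')\le108\gamma$, and so $D(Wx_t,W'x_t)\le114\gamma=\eta$. ∎

### 7.3. The learner

Let $\ell_r(h,W;x,y)$ equal 1 if $h$ differs from $y$ somewhere within distance $r$ of $Wx$, and 0 otherwise. For a contraction $W$, this bounds the robust loss of $h\circ W$ at radius $r$ from above. Because $h$ is pooled,
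$$D(Wx,W'x)\le\eta\quad\Longrightarrow\quad\ell_r(h,W;x,y)\le\ell_{r+\eta}(h,W';x,y).\tag{7}$$
We write $\ell_r(h,W;S)$ for the average over a sample $S$.

Let $\mathcal N$ be a $(\delta/6)$-net of the $d\times d$ contractions in spectral norm. By comparing volumes, we can take $|\mathcal N|\le(18/\delta)^{d^2}$.

The learner draws a uniformly random $Q\in O(d)$. It chooses $(\hat h,\hat W)\in\mathcal H\times\mathcal N$ to minimize $\ell_{5\delta/6}(h,W;QS)$, with a fixed rule for ties, and outputs $\hat h\circ\hat WQ$. It is equivariant because $QU$ has the same law as $Q$.

Condition on $Q$, and from now on let $S$ denote the rotated sample. Let $h^*$ maximize $\operatorname{RA}_\delta$ on the original distribution. Some $W^*\in\mathcal N$ is within $\delta/6$ of $Q^{-1}$. By (7),
$$\mathbb E\,\ell_{5\delta/6}(\hat h,\hat W;S)\le\mathbb E\,\ell_{5\delta/6}(h^*,W^*;S)\le1-\operatorname{RA}_\delta(h^*).\tag{8}$$

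Let $S'$ be an independent copy of $S$. Apply Lemma 2 to their $2n$ inputs with $\eta=\delta/6$. Choose one element of $\mathcal N$ from each class that meets $\mathcal N$. For a large enough absolute constant $C$, the resulting set $\mathcal N_0\subseteq\mathcal N$ satisfies $\ln|\mathcal N_0|\le K_n$. We can make this choice depend only on the set of inputs, not on their order.

If $W_0$ represents the class of $W$, then (7) gives, on all $2n$ examples,
$$\ell_{\delta/2}(h,W;\cdot)\le\ell_{2\delta/3}(h,W_0;\cdot)\le\ell_{5\delta/6}(h,W;\cdot).$$
Consequently,
$$\mathbb E\big[\ell_{\delta/2}(\hat h,\hat W;S')-\ell_{5\delta/6}(\hat h,\hat W;S)\big]\le\mathbb E\max_{h\in\mathcal H,\ W_0\in\mathcal N_0}\big[\ell_{2\delta/3}(h,W_0;S')-\ell_{2\delta/3}(h,W_0;S)\big].$$

Swap the $t$-th examples of $S$ and $S'$ with probability $1/2$, independently for each $t$. This changes neither their joint law nor $\mathcal N_0$. Each difference on the right becomes an average of $n$ numbers in $[-1,1]$ with independent random signs. By Massart's finite class lemma, the expected maximum is at most $\sqrt{2(\ln|\mathcal H|+K_n)/n}$.

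The expected robust error of the output at radius $\delta/2$ is at most $\mathbb E\,\ell_{\delta/2}(\hat h,\hat W;S')$. Adding (8) proves Theorem 2. ∎

## 8. Proof of Theorem 3

**Upper bound.** The map $Ax=(x^{(1)},\dots,x^{(d)})/\sqrt k$ is an isometry into $(\mathbb R^k)^d$. A window score satisfies
$$|g(Ux)-g(U'x)|\le\sqrt k\,D(AUx,AU'x)\qquad\text{for }U,U'\in O(d).$$
Repeat Section 7.3 with a $(\delta/6)$-net of $O(d)$ and the loss $\ell_r(U;x,y)=\mathbf 1[yg(Ux)\le r]$. Since $g$ is 1-Lipschitz, this loss bounds the robust loss of $\operatorname{sign}(g\circ U)$. For the same reason, the net contains an element with zero training loss at radius $5\delta/6$.

Apply Lemma 2 to the maps $AU$, with $N=d$ and $\eta=\delta/(6\sqrt k)$. Within a class, the scores on the $2n$ inputs differ by at most $\delta/6$. This gives the same comparison between the losses at radii $\delta/2$, $2\delta/3$ and $5\delta/6$. The rest of the argument is unchanged, with $d$ in place of $N$ and $C\sqrt k$ in place of $C$, after enlarging $C$.

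**Lower bound.** Use the construction of Theorem 1 with $N=\lfloor d/(2k)\rfloor$ and radius $\delta'=2\sqrt k\,\delta$, but keep the component along $e$ at size $\delta/2$. Insert $k$ zeros after every patch, and pad with zeros to length $d$.

Every window that is not one of the original patches begins or ends with a zero. It is therefore at least $2r$ away from every symbol. By the proof of statement 1, the classifier $h$, applied to the list of all $d$ windows, is correct within distance $\delta'$ of that list.

Take $\phi$ to be the identity, and set
$$F(z)=\frac{\operatorname{dist}(z,h^{-1}(-1))-\operatorname{dist}(z,h^{-1}(1))}{\sqrt k}.$$
The numerator is a signed distance function, so it is 1-Lipschitz. It is also permutation invariant. The map from $x$ to its list of windows has norm $\sqrt k$. Hence the resulting $g$ is a window score, and $yg(x)\ge\delta'/\sqrt k>\delta$ on every distribution in the family.

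The proof of statement 3 applies after extending each $U_\sigma$ by the identity on the inserted coordinates. For fixed $k$, it gives the lower bound $\Omega(d\min\{d,\delta^{-(k+2)}\})$. ∎
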